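# A ONE-INDUCTION PROOF OF THE SEMILOCAL CONVERGENCE OF NEWTON'S METHOD UNDER GAMMA-TYPE CONDITIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Argyros's semilocal theorem on Newton's method, which assumes a center-gamma condition, a gamma-type bound on the linearization error, and $\beta\gamma\le 3-2\sqrt2$. One induction bounds the scalar sequences, compares them, and majorizes the iterates. Uniqueness in the ball where the hypotheses hold follows from the mean value inequality. Three assertions of the published statement fail for some values of the parameters. We refute them for exactly those values and prove corrected forms. We also prove the accompanying local theorem and replace an incorrect criterion for larger $\beta\gamma$.

## 1. Introduction

Let $X,Y$ be Banach spaces and let $F:D\subseteq X\to Y$ be Fréchet-differentiable. We consider the equation

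$$F(x)=0 \tag{1.1}$$

and Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{1.2}$$

*Semilocal case:* The classical approach, due to Kantorovich [6], compares (1.2) with Newton's method for a scalar function. Concise proofs along these lines were given by Ortega [8], Ferreira and Svaiter [3], [4], and Lecerf and Saadé [7]. Following Smale [10], Wang [11] obtained convergence from

$$\|F'(x_0)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}\qquad(\|x-x_0\|<1/\gamma) \tag{1.3}$$

and

$$\alpha=\beta\gamma\le3-2\sqrt2, \tag{1.4}$$

where $\beta\ge\|F'(x_0)^{-1}F(x_0)\|$. Argyros [2, Theorem 3.3] replaced (1.3) by two weaker first-order conditions, with constants $\gamma_0\le\gamma$. That theorem is our main subject.

The proof in [2] uses one induction to compare two scalar sequences and another, with nested balls, for the iterates. It quotes from [11] both the convergence of the scalar Newton sequence and the uniqueness of the solution, although the latter is proved there under (1.3). The simplified proof for the Lipschitz case in [4] is the closest to ours. It has three inductive stages: the scalar iteration, a family of invariant sets, and a second pass along the iterates for uniqueness.

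Two observations reduce the argument to one stage.

- The scalar sequence need not take exact Newton steps. It is enough that each step keeps the tangent line nonnegative. This inequality both bounds the sequence and controls the next residual, so all the scalar sequences are handled together with the iterates.
- The center condition by itself gives uniqueness in the ball where it holds. No second pass along the iterates is needed.

The individual tools are known. The residual bound and the exclusion of zeros from an annulus appear in [4], and scalar steps other than Newton's in [5]. The comparison of monotone recurrences goes back to Rheinboldt (see [9, §12.5]). The separate center constant is Argyros's idea [1], [2], and deriving uniqueness from a center condition is a familiar device in his work and elsewhere. Our contribution is the reduction to one induction, together with the corrections. The longer arguments in [3], [4] also give Q-rates and uniqueness in a closed ball when the scalar roots coincide. Neither is part of the theorem considered here.

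As printed, [2, Theorem 3.3] is not entirely true. Its uniqueness ball can extend beyond the region covered by the hypotheses, its comparison of two scalar sequences fails when $\gamma_0<\gamma$, and in one borderline case the limit can lie outside $D$. For every admissible $(\beta,\gamma_0,\gamma)$, each of its assertions is either proved in Theorem 3.2 or refuted in Remark 3.3.

*Local case:* Under similar conditions centered at a solution, [2, Theorem 2.2] gives a radius of convergence. We include it in Section 2 for completeness. The proof is that of [2], with the cubic polynomial removed.

We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls, and $\Delta z_n=z_{n+1}-z_n$ for any sequence. Throughout, $0<\gamma_0\le\gamma$ and

$$\gamma_1=\min\left\{\frac1\gamma,\Big(1-\frac1{\sqrt2}\Big)\frac1{\gamma_0}\right\},\qquad q(t)=2-\frac1{(1-\gamma_0t)^2}. \tag{1.5}$$

On $[0,\gamma_1)$ the function $q$ is decreasing, with values in $(0,1]$.

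Two standard facts are used.

- *Banach lemma.* If $A\in L(X,X)$ and $\|I-A\|\le1-\varepsilon$ with $\varepsilon>0$, then $A$ is invertible and $\|A^{-1}\|\le1/\varepsilon$.
- *Mean value inequality.* If $G$ is continuous on a segment $[x,y]$ and differentiable at its interior points, then $\|G(y)-G(x)\|\le\|G'(z)\|\,\|y-x\|$ for some interior point $z$. This is the scalar mean value theorem, applied after composing $G$ with a real functional that norms $G(y)-G(x)$.

## 2. Local convergence of Newton's method

DEFINITION 2.1. The operator $F$ satisfies the *local conditions* at $x^*$ if $F(x^*)=0$, $F'(x^*)^{-1}\in L(Y,X)$, $U(x^*,\gamma_1)\subseteq D$, and for all $x$ in this ball

$$\|F'(x^*)^{-1}[F'(x)-F'(x^*)]\|\le1-q(\|x-x^*\|), \tag{2.1}$$

$$\|F'(x^*)^{-1}[F(x)-F(x^*)-F'(x)(x-x^*)]\|\le\frac{\gamma\|x-x^*\|^2}{1-\gamma\|x-x^*\|}. \tag{2.2}$$

The factor $F'(x^*)^{-1}$ in (2.2) is omitted in [2, (2.9)], but is present where that condition is used [2, (2.14)].

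The function

$$\kappa(t)=\frac{\gamma t}{(1-\gamma t)q(t)}$$

increases continuously from $0$ to $\infty$ on $[0,\gamma_1)$. Let $s^*$ be the point at which it equals $1$.

THEOREM 2.2. *Suppose that $F$ satisfies the local conditions at $x^*$ and that $x_0\in U(x^*,s^*)$. Then the iterates (1.2) exist, lie in $U(x^*,s^*)$, and tend to $x^*$, with*

$$\|x_{n+1}-x^*\|\le\kappa(\|x_n-x^*\|)\,\|x_n-x^*\|\qquad(n\ge0). \tag{2.3}$$

*Proof.* Suppose that $\|x_n-x^*\|\le\|x_0-x^*\|$. By (2.1) and the Banach lemma, $F'(x_n)$ is invertible and $\|F'(x_n)^{-1}F'(x^*)\|\le1/q(\|x_n-x^*\|)$. Since

$$x_{n+1}-x^*=-F'(x_n)^{-1}[F(x_n)-F(x^*)-F'(x_n)(x_n-x^*)],$$

condition (2.2) gives (2.3). Each step therefore multiplies the error by at most $\kappa(\|x_0-x^*\|)<1$. ∎

REMARK 2.3. Estimate (2.3) is [2, (2.11)]. With $a=\gamma_0/\gamma$, the cubic $p_a$ of [2] satisfies

$$p_a(1-\gamma t)=(1-\gamma_0t)^2\,[(1-\gamma t)q(t)-\gamma t].$$

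The radius $s_a$ of [2] is a zero of this expression, and hypothesis (2.10) there places it in $(0,\gamma_1)$. Hence $s_a=s^*$.

## 3. Semilocal convergence of Newton's method

Fix $\beta>0$ and put $\alpha=\beta\gamma$. For $s,t<1/\gamma$ let

$$f(t)=\beta-t+\frac{\gamma t^2}{1-\gamma t},\qquad M(s,t)=\frac{\gamma}{(1-\gamma s)^2(1-\gamma t)}.$$

The function $M$ is positive and increasing in each variable. With $\sigma=1-\gamma s$ and $\tau=1-\gamma t$ we have

$$\gamma f(t)=\alpha-3+2\tau+\frac1\tau,\qquad \frac1\tau-\frac1\sigma+\frac{\tau-\sigma}{\sigma^2}=\frac{(\tau-\sigma)^2}{\sigma^2\tau},$$

and therefore

$$f(t)=f(s)+f'(s)(t-s)+M(s,t)(t-s)^2. \tag{3.1}$$

The derivative $f'(t)=(1-\gamma t)^{-2}-2$ changes sign at $c=(1-1/\sqrt2)/\gamma\le\gamma_1$, and

$$0<-f'\le q\le1\ \text{ on }[0,c),\qquad \gamma f(c)=\alpha-(3-2\sqrt2). \tag{3.2}$$

Thus (1.4) means that $f(c)\le0$. When it holds, $f$ has exactly one zero $w^*$ in $(0,c]$ and exactly one zero $w^{**}$ in $[c,1/\gamma)$.

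The error estimates involve the three sequences of [2]. They are given by $w_0=t_0=r_0=0$, $r_1=\beta$, and

$$\Delta w_n=\frac{f(w_n)}{-f'(w_n)},\qquad \Delta t_n=\frac{f(t_n)}{q(t_n)},\qquad \Delta r_{n+1}=\frac{M(r_n,r_{n+1})(\Delta r_n)^2}{q(r_{n+1})}. \tag{3.3}$$

In the notation of [2], $q=-f_0'$. We have corrected a misprinted sign in [2, (3.28)].

DEFINITION 3.1. The operator $F$ satisfies the *semilocal conditions* at $x_0$ if $F'(x_0)^{-1}\in L(Y,X)$, $\|F'(x_0)^{-1}F(x_0)\|\le\beta$, $U(x_0,\gamma_1)\subseteq D$, and for all $x,y$ in this ball

$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le1-q(\|x-x_0\|), \tag{3.4}$$

$$\|F'(x_0)^{-1}[F(y)-F(x)-F'(x)(y-x)]\|\le M(\|x-x_0\|,\|y-x_0\|)\,\|y-x\|^2. \tag{3.5}$$

These are conditions (3.10) and (3.11) of [2], with the bracket placed as in [2, (3.23)].

CASE 1. Condition (1.4) holds.

THEOREM 3.2. *Suppose that $F$ satisfies the semilocal conditions at $x_0$ and that $\alpha\le3-2\sqrt2$.*

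(a) *The sequences (3.3) exist and increase to limits $r^*\le t^*=w^*$. The iterates (1.2) exist, lie in $\overline U(x_0,r^*)$, and converge to a point $x^*$. For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le r_{n+1}-r_n\le\min\{t_{n+1}-t_n,\ w_{n+1}-w_n\}, \tag{3.6}$$

$$\|x_n-x^*\|\le r^*-r_n\le\min\{t^*-t_n,\ w^*-w_n\}. \tag{3.7}$$

(b) *Suppose that $x^*\in D$, which is automatic unless both $\gamma_0=\gamma$ and $\alpha=3-2\sqrt2$. Then $F(x^*)=0$, and $F$ has no other zero in $U(x_0,\gamma_1)$.*

(c) *Suppose further that (3.5) holds for $x=x_0$ and all $y\in D\cap U(x_0,w^{**})$, which is automatic if $w^{**}\le\gamma_1$. Then $F$ has no zero other than $x^*$ in $D\cap U(x_0,w^{**})$.*

*Proof.* Replacing $F$ by $F'(x_0)^{-1}F(x_0+\cdot)$, we may take $x_0=0$ and $F'(0)=I$.

(a) Let $\{u_n\}$ be either $\{t_n\}$ or $\{w_n\}$. Then $f(u_n)=m_n\Delta u_n$, where $m_n$ is $q(u_n)$ or $-f'(u_n)$, respectively. We prove by induction that the following quantities exist and satisfy

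$$u_n<c,\qquad \|\Delta x_n\|\le\Delta r_n\le\Delta u_n. \tag{3.8}$$

For $n=0$ this holds because $\Delta r_0=\Delta u_0=\beta$. Assume it for all indices up to $n$. Summation gives $\|x_k\|\le r_k\le u_k$ for $k\le n+1$. Since $m_n\ge-f'(u_n)$ and $\Delta u_n\ge0$,

$$f(u_n)+f'(u_n)\Delta u_n\ \ge\ 0\ \ge\ f(c)\ >\ f(u_n)+f'(u_n)(c-u_n), \tag{3.9}$$

where the last inequality comes from (3.1). As $f'(u_n)<0$, the outer terms show that $u_{n+1}<c$. Hence (3.4) and (3.5) apply at $x_{n+1}$, and the Banach lemma gives $\|F'(x_{n+1})^{-1}\|\le1/q(r_{n+1})$. Next,

$$\|F(x_{n+1})\|\le M(r_n,r_{n+1})(\Delta r_n)^2\le M(u_n,u_{n+1})(\Delta u_n)^2\le f(u_{n+1}). \tag{3.10}$$

The first two inequalities follow from $F(x_n)+F'(x_n)\Delta x_n=0$, condition (3.5), and the monotonicity of $M$. The third follows from (3.1) and the first inequality in (3.9). Since $q(r_{n+1})\ge q(u_{n+1})\ge m_{n+1}>0$, we obtain

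$$\|\Delta x_{n+1}\|\le\frac{\|F(x_{n+1})\|}{q(r_{n+1})}\le\Delta r_{n+1}\le\frac{f(u_{n+1})}{m_{n+1}}=\Delta u_{n+1}. \tag{3.11}$$

This closes the induction and proves (3.6).

Because $\sum\Delta u_n\le c$, all the sequences converge, and summing (3.6) from $n$ onwards gives (3.7). Moreover,

$$\|F(x_n)\|\le f(u_n)\le\Delta u_n\to0. \tag{3.12}$$

Thus $\lim u_n$ is a zero of $f$ in $[0,c]$, namely $w^*$.

(b) We have $\|x^*\|\le w^*\le c\le\gamma_1$. Here $w^*=c$ only if $\alpha=3-2\sqrt2$, and $c=\gamma_1$ only if $\gamma_0=\gamma$. So $x^*\in D$ outside the stated exception. Whenever $x^*\in D$, continuity and (3.12) give $F(x^*)=0$.

Let $y\ne x^*$ be a zero in $U(0,\gamma_1)$. The open segment from $x^*$ to $y$ lies in this ball, and both endpoints are fixed by $x\mapsto x-F(x)$. By the mean value inequality and (3.4), some $z$ on the open segment satisfies

$$\|y-x^*\|\le\|I-F'(z)\|\,\|y-x^*\|<\|y-x^*\|,$$

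which is impossible.

(c) It remains to exclude a zero $y$ whose norm $\rho$ lies in $[\gamma_1,w^{**})$. Condition (3.5) with $x=0$ would give $\rho\le\beta+\gamma\rho^2/(1-\gamma\rho)$, that is, $f(\rho)\ge0$. But $f<0$ on $[c,w^{**})$. ∎

REMARK 3.3. Part (a) contains all the bounds on the iterates stated in [2, Theorem 3.3], under the same hypotheses. That theorem also makes the following three assertions without restriction. Each is false for all parameter values not covered above.

(i) *The limit is a solution.* Let $\gamma_0=\gamma$, $X=Y=\mathbb R$, $x_0=0$, $D=(-c,c)$, and $F=f$. Condition (3.4) holds because $(1-\gamma x)^{-2}-1$ has nonnegative Taylor coefficients, and (3.5) follows from (3.1). If $\alpha=3-2\sqrt2$, then $F>0$ on $D$, so there is no solution.

(ii) *The solution is unique in $U(x_0,w^{**})$.* Suppose that $\gamma_1<w^{**}$, as happens when $\gamma_0=\gamma$ and $\alpha<3-2\sqrt2$. Choose $y\in(\gamma_1,w^{**})$, and take $D=\mathbb R$, $x_0=0$, and

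$$F(x)=\beta-x+\frac{y-\beta}{(y-\gamma_1)^2}\,\big(\max\{x-\gamma_1,0\}\big)^2.$$

This function is affine on $U(0,\gamma_1)$, so the semilocal conditions hold. It vanishes at both $\beta$ and $y$.

(iii) *For all $n$, $\Delta t_n\le\Delta w_n$ and $t^*-t_n\le w^*-w_n$.* If $\gamma_0=\gamma$, the two sequences coincide. If $\gamma_0<\gamma$, then $t_1=w_1=\beta$ and $q(\beta)>-f'(\beta)$, so $t_2<w_2$. Since $t^*=w^*$, we get $t^*-t_2>w^*-w_2$, and hence $\Delta t_n>\Delta w_n$ for some $n\ge2$.

The intended improvement over $\{w_n\}$ is supplied by $\{r_n\}$. When $\gamma_0<\gamma$, the last inequality in (3.11) is strict for $u_n=w_n$, so $\Delta r_n<\Delta w_n$ for every $n\ge1$.

REMARK 3.4. Theorem 3.2 contains Wang's theorem, including its uniqueness ball. With the normalization used in the proof, (1.3) reads $\|F''(x)\|\le f''(\|x\|)$. One integration gives (3.4) with $\gamma_0=\gamma$. By Taylor's formula, convexity of the norm, and (3.1), the left side of (3.5) is at most

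$$\|y-x\|^2\int_0^1(1-\theta)f''\big((1-\theta)\|x\|+\theta\|y\|\big)\,d\theta=M(\|x\|,\|y\|)\,\|y-x\|^2.$$

This holds on all of $U(0,1/\gamma)\subseteq D$, so the provisos in (b) and (c) are met.

CASE 2. Condition (1.4) is not assumed.

The criterion proposed for this case in [2, Theorem 3.7] is incorrect. For $\gamma_0=\gamma=1$ and $\delta=4/5$, its hypothesis [2, (3.37)] admits every $\alpha$ smaller than

$$\min\left\{\frac{13-\sqrt{97}}{18},\ \frac35\Big(1-\frac1{\sqrt2}\Big)\right\}=0.17506\ldots.$$

For $\beta=0.175$, the function $F=f$ on $(-1,1)$ satisfies the semilocal conditions, as in Remark 3.3(i). It has no zero, because its minimum $f(c)$ is positive. The tangent argument (3.9) provides a valid substitute.

THEOREM 3.5. *Suppose that $F$ satisfies the semilocal conditions at $x_0$, and put $T_n=f(r_n)+f'(r_n)\Delta r_n$. Assume that, for some $k\ge0$,*

$$r_0,\dots,r_k<c\qquad\text{and}\qquad T_k\ge f(c). \tag{3.13}$$

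*Then $\{r_n\}$ increases to a limit $r^*\le c$, and the iterates (1.2) exist and converge to a point $x^*$, with*

$$\|x_{n+1}-x_n\|\le r_{n+1}-r_n,\qquad\|x_n-x^*\|\le r^*-r_n.$$

*If $x^*\in D$, which is automatic for $\gamma_0<\gamma$, then $F(x^*)=0$ and $F$ has no other zero in $U(x_0,\gamma_1)$.*

*Proof.* If $r_n<c$ and $T_n\ge f(c)$, then $r_{n+1}<c$ as in (3.9). By (3.1)–(3.3),

$$T_{n+1}=T_n+[q(r_{n+1})+f'(r_{n+1})]\,\Delta r_{n+1}\ge T_n.$$

Hence $r_n<c$ for all $n$. Normalize $F$ as before. The first inequality in (3.10) and the first two in (3.11) do not involve $\{u_n\}$. They give, by induction, $\|\Delta x_n\|\le\Delta r_n$ and $\|F(x_n)\|\le\Delta r_n\to0$. Summation yields convergence and the estimates. The last assertion follows as in Theorem 3.2(b), since $\|x^*\|\le c\le\gamma_1$. ∎

REMARK 3.6. Since $T_0=0$, condition (3.13) with $k=0$ is (1.4). For $\gamma=1$, $\gamma_0=1/2$, and $\beta=0.19$ we find

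$$r_2=0.2472\ldots<c,\qquad T_2=0.0217\ldots>f(c)=0.0184\ldots.$$

As $\beta$ is only an upper bound, Theorem 3.5 covers the example $\alpha=0.18955$ of [2, Remark 3.8(b)].
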